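# A Three-Quarters Law for Real-Time Black-Box Filtering with Lookahead over Positive Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential probability assignment (SPA) for a noisy sequence can be turned into a filter that estimates the clean symbols with lookahead $l$. The filter of Yan, Jeong, Sagan and Weissman calls the SPA $O(l)$ times per symbol, and it is nearly optimal when the redundancy $\rho$ per symbol is $o(1/l)$. We determine how much redundancy a real-time filter can tolerate, for every known, invertible memoryless channel with positive entries and every nondegenerate bounded loss. The critical order is $l^{-3/4+o(1)}$.

We construct a real-time filter that makes $O(l\log^2 l)$ calls per symbol. For arbitrary sources and SPAs, its excess loss vanishes as $l\to\infty$ whenever $\rho=o(l^{-3/4}/\log^4 l)$. Conversely, for each $\alpha<3/4$ there is $c>0$ such that redundancy $l^{-\alpha}$ defeats every black-box filter that uses at most $\exp(l^c)$ calls in $l^c$ adaptive rounds. The same holds for filters that run $\exp(l^c)$ copies of the SPA at $l^c$ times the input rate. On some nonstationary source, such a filter does asymptotically no better than symbol-by-symbol estimation, while the Bayes filter recovers almost all of the input.

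**Index Terms.** Discrete filtering, denoising, lookahead, sequential probability assignment, redundancy, query complexity.

## I. Introduction

In discrete filtering with lookahead $l$, a sequence $X_1,X_2,\dots$ is observed through a memoryless channel, and $X_t$ must be estimated from the outputs $Z^{t+l}$. The law of the source is rarely known. One often has a good predictor or compressor for the noisy data instead. We ask how good it must be if a nearly optimal filter is to be built from it in real time.

Universal schemes are known for denoising [2] and for causal filtering [3], and posterior estimates have been derived from universal codes [4]. Mismatched denoisers have been analyzed through the erasure divergence [5] and through the divergence between posteriors [6]. A compressor, however, comes only with a guarantee on its redundancy.

The closest work is that of Yan, Jeong, Sagan and Weissman [1]. They substitute an arbitrary SPA into the Bayes filter and prove an excess loss of $O(\sqrt{(l+1)\rho})$ [1, Theorem III.7]. To our knowledge this is the best previous guarantee for an arbitrary SPA. They leave open what can be achieved when the lookahead grows with the length of the data.

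We answer this question for real-time filters that treat the SPA as a black box, over invertible channels with positive entries. The factor $l$ in [1] is a real limitation of that filter. A different filter of almost the same cost replaces it by $l^{3/4}$, up to logarithms, and this exponent is optimal.

| Filter | Use of the SPA | Redundancy tolerated |
|---|---|---|
| Plug-in [1] | $O(l)$ copies, at the input rate | $o(1/l)$, tight in general (Proposition III.1) |
| Perturbation (Theorem III.2) | $O(l\log^2 l)$ copies, at the input rate | $o(l^{-3/4}/\log^4 l)$ |
| Any black-box filter (Theorem III.3) | $\exp(l^{o(1)})$ copies, at $l^{o(1)}$ times the input rate | at most $l^{-3/4+o(1)}$ |

The usable lookahead thus rises from about $\rho^{-1}$ to about $\rho^{-4/3}$.

The exponent has a simple explanation. Over a window of length $l$, the SPA misstates the log-likelihood by about $l\rho$ nats. The plug-in filter changes one symbol, which moves the true log-likelihood by $O(1)$, so it needs $l\rho\ll1$. But nearly $\sqrt l$ symbols can be changed at random without making the data atypical. Such a change makes the true log-likelihood fluctuate on the scale $l^{1/4}$, and it is enough that $l\rho\ll l^{1/4}$.

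Several ingredients come from earlier work. Ordentlich [7] used the fact that extra noise at a rate below $n^{-1/2}$ is undetectable in order to combine two denoisers. Estimating a gradient from random perturbations is standard [8], and our treatment of the moving window uses the Rademacher–Menshov dyadic decomposition. The converse draws on lower bounds for erroneous oracles [9], on Nemirovski's method of releasing one hidden vector per round [10], and on randomly shifted rounding [11]. Xun and Price [12] use random codebooks with likelihood thresholds to bound a reduction in the other direction, from denoisers to samplers.

Section II sets up the problem. Section III states the bounds and outlines their proofs, and Section IV derives the consequences for universal filtering. Section V discusses implementation, and Section VI concludes. The appendices contain the complete proofs.

## II. Problem Setting

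### A. Notation and Definitions

The clean and noisy alphabets $\mathcal A_X$ and $\mathcal A_Z$ have the same size $q\ge2$. Throughout, the channel matrix $\Pi$ is known, **invertible**, and **positive**, with smallest entry $\pi>0$. Logarithms are natural. We put $c_0=\log(1/\pi)$ and $L=\log l$. The positive constants $C,c$ depend only on $\Pi$, unless stated otherwise, and may change from line to line.

The loss is $\Lambda:\mathcal A_X\times\mathcal A_{\hat X}\to[0,\Lambda_{\max}]$. The set $\mathcal A_{\hat X}$ is finite, or it is compact and $\Lambda$ is continuous. The source is arbitrary, and $P$ denotes the law of the noisy process.

An SPA $Q$ gives a distribution $Q(\cdot|y^s)$ on $\mathcal A_Z$ for every string $y^s$. For $l\le n$, its redundancy per estimated symbol and the excess loss of a filter are

$$\rho=\frac1nD(P_{Z^{n+l}}\|Q_{Z^{n+l}}),\qquad \mathcal E=\frac1n\sum_{t=1}^n\mathbb E\Big[\Lambda(X_t,\hat X_t)-\Lambda\big(X_t,\hat X_t^{\rm opt}(Z^{t+l})\big)\Big].$$

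Here $\hat X_t^{\rm opt}$ is the Bayes filter for the true source, with the same lookahead.

**Definition II.1 (Black-box filter).** A *call* submits a string $y^s$ and receives $Q(\cdot|y^s)$. A black-box filter knows $\Pi,\Lambda,n,l$, and may use randomness and unlimited computation. Its only other information is the observed data and the answers to its calls.

**Definition II.2 (Bounded filter).** A black-box filter is *$(r,S)$-bounded* if it is of either of the following kinds.

- *Bounded rounds.* Each $\hat X_t$ can be computed from $Z^{t+l}$ with at most $S$ calls, on arbitrary strings, in at most $r$ adaptive rounds.
- *Real time.* The filter keeps $S$ registers, each initially holding the empty string, and performs $r$ steps after each input symbol. In a step, every register copies the string of some register, may append one symbol, and calls $Q$. These choices may depend on everything seen so far. No string may be longer than the input received. The estimate $\hat X_t$ is due before $Z_{t+l+1}$ arrives.

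The second kind describes $S$ copies of the SPA that can be cloned, each running at $r$ times the input rate.

For $X$ uniform on $\mathcal A_X$ and $Z$ the corresponding output, let

$$\Lambda_0=\mathbb E\min_{\hat x}\mathbb E[\Lambda(X,\hat x)|Z],\qquad \Lambda_*=\mathbb E\min_{\hat x}\Lambda(X,\hat x).$$

These are the losses of symbol-by-symbol estimation and of perfect knowledge of $X$. The loss is *nondegenerate* if no single $\hat x$ minimizes $\Lambda(x,\cdot)$ for every $x$. Since all posteriors have full support, this is equivalent to $\Lambda_0>\Lambda_*$.

### B. Properties

Write $Z_{\setminus t}=(Z^{t-1},Z_{t+1}^{t+l})$. For a distribution $p$ on $\mathcal A_Z$, define

$$\hat X_B^{p}(z)=\arg\min_{\hat x}\sum_x\Lambda(x,\hat x)\,\Pi(x,z)\,(\Pi^{-\top}p)(x).$$

**Lemma II.3.**

(a) Changing one symbol of $y^s$ changes $\log P(y^s)$ by at most $c_0$. The conditional probability of any one symbol given the others is at least $\pi$.

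(b) Let the distribution $\hat p$ be a function of $Z^{t+l}$ and of independent randomness. The expected loss of $\hat X_B^{\hat p}(Z_t)$ exceeds the optimum by at most $C\Lambda_{\max}\mathbb E\|\hat p-P(\cdot|Z_{\setminus t})\|_1$.

*Proof.* Part (a) follows from $P(y^s)=\mathbb E\prod_{u\le s}\Pi(X_u,y_u)$.

For (b), let $v(p)=\Pi(\cdot,Z_t)\odot\Pi^{-\top}p\,/\,P(Z_t|Z_{\setminus t})$, where $\odot$ is the entrywise product. The posterior of $X_t$ is $v(P(\cdot|Z_{\setminus t}))$ [1, Lemma II.1]. Minimizing the loss against $v(\hat p)$ instead costs at most $\Lambda_{\max}$ times the $\ell_1$ distance between the two vectors [1, Lemma A.1]. The denominator is at least $\pi$. ∎

## III. Bounding Excess Loss

### A. The Plug-in Filter

The filter of [1] is $\hat X_B^{Q(\cdot|Z_{\setminus t})}(Z_t)$. No sharper analysis of it can remove the condition $l\rho\to0$.

**Proposition III.1 (Limit of the Plug-in Filter).** Take a binary symmetric channel with crossover probability $0<p<1/2$ and Hamming loss. Let $l\ge2$ divide $n$. There are a source and an SPA with $\rho\le C/l$ for which the plug-in filter has $\mathcal E=1/2-p$.

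*Proof.* Let $X$ be i.i.d. uniform on $\{\pm1\}$, so that the optimal loss is $p$. Let $Q$ predict uniformly except at multiples of $l$. There it gives probability $1-p$ to the product of the preceding $l-1$ symbols. The redundancy is a constant per block.

Under $Q(\cdot|Z_{\setminus t})$, the product of the other symbols in the block of $t$ has probability $1-p$. The matrix $\Pi^{-\top}$ maps this distribution to a point mass, so the filter outputs that product. The product is independent of $X_t$. ∎

### B. The Perturbation Filter

Choose $\varepsilon\in[l^{-1/4},1/L]$ and set

$$\beta=l^{-1/4},\qquad \delta=\varepsilon^2/\sqrt l,\qquad M=\lceil l/\varepsilon^2\rceil .$$

Split $\{1,\dots,n\}$ into consecutive blocks of length $l$, the last possibly shorter. For each block, proceed as follows.

1. For each $j\le M$ and each $t$ in the block, draw an independent *mark* $\xi_{j,t}$. It equals each $a\in\mathcal A_Z$ with probability $\delta$, and equals $*$ otherwise.
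2. Form a copy $Y_j$ of $Z$ by writing $\xi_{j,t}$ at position $t$ whenever $\xi_{j,t}\ne*$. Positions outside the block are unchanged.
3. At time $t+l$, compute
$$\hat G_t(a)=\text{the average of }Q(Y_j^{t+l})^{\beta}\text{ over }\{j:\xi_{j,t}=a\},\qquad \hat P_t(a)\propto\hat G_t(a)^{1/\beta}.$$
If this is undefined, take $\hat P_t$ uniform.
4. Output $\hat X_t=\hat X_B^{\hat P_t}(Z_t)$.

**Theorem III.2 (Excess Loss Bound for Long Lookahead).** Let $\Pi$ be invertible and positive. There are $C$ and $l_0$, depending only on $\Pi$, such that for all $n\ge l\ge l_0$, all $\varepsilon\in[l^{-1/4},1/\log l]$, every source and every SPA, the perturbation filter satisfies

$$\mathcal E\le C\Lambda_{\max}\Big(\varepsilon+\frac{\log l}{\varepsilon}\sqrt{l^{3/4}\rho}\Big).$$

In particular, with $\varepsilon=1/\log l$, the excess loss vanishes whenever $l\to\infty$ and $\rho\,l^{3/4}\log^4l\to0$.

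The proof, in Appendix A, factors each weight as $P^\beta\cdot(Q/P)^\beta$. The first factor responds to the mark at $t$ through the true conditional probability of $Z_t$. The copies remain typical, so the second factor is within about $\beta l\rho$ of 1 in mean square. A Bessel inequality then shows that it can be correlated with only a few marks. A dyadic decomposition handles the fact that each $t$ has its own endpoint $t+l$.

### C. A Lower Bound for All Bounded Filters

**Theorem III.3 (Converse).** Let $\Pi$ be invertible and positive, let $l$ be sufficiently large, and let $n$ be a multiple of $l$. Suppose $r,S\ge1$ satisfy $r^5\log(lS)\le\sqrt l/\log^{10}l$. For every $(r,S)$-bounded filter there are a source and an SPA with

$$\rho\le C\,r^{5/2}\sqrt{\log(lS)}\;\frac{\log^5l}{l^{3/4}}\qquad\text{and}\qquad \mathcal E\ge\Lambda_0-\Lambda_*-o(1).$$

The term $o(1)$ tends to zero as $l\to\infty$, uniformly in $n,r,S$ and the filter.

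The proof is in Appendix B. The source is a random code just below the mutual information of the channel. The SPA decodes sequentially, using log-likelihoods that have been rounded repeatedly to random lattices.

A call that departs from the data in many more than $\sqrt l$ places destroys the evidence for the true codeword and returns nothing about it. For nearby calls, the rounding ensures that each round reveals only one very noisy copy of that codeword's log-likelihood table. The rounding costs about $l^{1/4}$ nats per block.

## IV. Universal Filtering Schemes

### A. The Critical Exponent

Say that a family of filters, indexed by $l$ and $n$, *tolerates* the exponent $\alpha$ if $\mathcal E\to0$ as $l\to\infty$, uniformly over multiples $n$ of $l$ and over all sources and SPAs with $\rho\le l^{-\alpha}$.

**Corollary IV.1 (Three-Quarters Law).** Let $\Pi$ be invertible and positive, and let $\Lambda$ be nondegenerate.

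(a) Every $\alpha>3/4$ is tolerated by a real-time filter with $r=1$ and $S=O(l\log^2l)$.

(b) For every $\alpha<3/4$ there is $c=c(\alpha)>0$ such that no family of $(l^c,\exp(l^c))$-bounded filters tolerates $\alpha$.

*Proof.* Part (a) is Theorem III.2 with $\varepsilon=1/\log l$, implemented as in Section V. Part (b) is Theorem III.3 with $c=\min\{1/13,(3/4-\alpha)/4\}$. ∎

With $\varepsilon=1/\log l$ the filter does not need to know $\rho$. If an SPA has redundancy at most $\rho\to0$ over a class of sources, the filter is therefore universal for that class whenever $l\to\infty$ and $l\le\min\{n,\rho^{-4/3+\eta}\}$ for a fixed $\eta>0$.

### B. Unlimited Lookahead

**Corollary IV.2 (Denoising).** Let $\Pi$ be invertible and positive. There is a denoiser of $Z^n$, making one round of $O(n^2\log^2n)$ calls, whose excess loss over the Bayes denoiser vanishes whenever

$$D(P_{Z^n}\|Q_{Z^n})=o(n^{1/4}/\log^4n).$$

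*Proof.* Take $l=n$. After time $n$, extend the source by a constant symbol $x_0$ and extend $Q$ by $\Pi(x_0,\cdot)$. This adds no redundancy. The extra outputs multiply all weights by the same factor, so they need not be observed. Apply Theorem III.2. ∎

This covers every SPA with total redundancy $O(\log n)$, such as those for the finite and parametric classes in [1, Section IV-A]. At $l=n$, the bound of [1] vanishes only if the total redundancy tends to zero.

## V. Implementation and Practical Considerations

One register follows the unperturbed data. At the start of each block it is cloned $M$ times. The clones receive perturbed symbols for $l$ steps and true symbols for $l$ more, and are then discarded. At most two blocks are active at once.

The filter is therefore real-time with $r=1$ and $S=2M+1$. No call depends on the answer to another, so it also works in a single round. Each clone stores only its SPA state and its accumulated log loss. The probability of the common past cancels in $\hat P_t$.

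For an SPA with constant cost per update, the work per symbol is $O(l\log^2l)$, apart from the cost of cloning states. The plug-in filter needs $O(l)$ on the same accounting. Our bounds are asymptotic, and we have not optimized the constants.

## VI. Conclusion

For invertible positive channels and nondegenerate losses, real-time black-box filtering with lookahead $l$ has critical redundancy $l^{-3/4+o(1)}$. This exponent is attained with nearly linearly many copies of the SPA, and $\exp(l^{o(1)})$ copies do not improve it.

The converse is a worst-case statement that uses nonstationary sources and specially built SPAs. It does not restrict filters that exploit the structure of a particular SPA, or filters with more calls or rounds than Theorem III.3 allows. Neither theorem covers channels with zero entries. We also do not know whether the factor $\sqrt{\log S}$ in Theorem III.3 can be attained.

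## Appendix A: Proof of Theorem III.2

We may assume $\rho<\infty$, so that $Q$ is positive on all strings of length at most $n+l$. Put

$$\gamma=\varepsilon+\varepsilon^{-1}L\sqrt{l^{3/4}\rho},$$

and write $\operatorname{avg}$ for $n^{-1}\sum_{t\le n}$. By Lemma II.3(b), it suffices to show

$$\operatorname{avg}\mathbb E\|\hat P_t-P(\cdot|Z_{\setminus t})\|_1\le C\gamma.\tag{1}$$

A quantity is *negligible*, written $\eta_l$, if it is $O(l^{-k})$ for every $k$, uniformly in $P,Q,n,\varepsilon$. Note that $\beta\le\varepsilon$ and $\delta\ge1/l$.

Let $d_s=\mathbb ED(P(\cdot|Z^{s-1})\|Q(\cdot|Z^{s-1}))$, so that $\sum_{s\le n+l}d_s=n\rho$. A block that starts after time $\tau$ has *window* $(\tau,\min\{\tau+2l,n+l\}]$. Each time lies in at most two windows.

Fix a block and one copy $Y$, with marks $\xi$. We write $\mathbb E_\xi$ for expectation over the marks given $Z$. Once a position $t$ is fixed, a superscript $a\in\mathcal A_Z\cup\{*\}$ means that $\xi_t$ is set to $a$.

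**Step 1: The copies are typical.** Given $X$, the symbols of $Y$ are independent. Inside the block they follow the channel $\Pi'=(1-q\delta)\Pi+\delta$, whose entries are at least $\pi$.

The log-likelihood ratio between the laws of $(X,Y)$ and $(X,Z)$ is a sum of at most $l$ conditionally independent terms. Each has size at most $C\delta$ and, under the first law, mean at most $C\delta^2$. Since $l\delta^2=\varepsilon^4$, Hoeffding's inequality shows that the sum exceeds $\log2$ with probability at most $e^{-c/\varepsilon^4}$. Hence every $[0,1]$-valued function $\varphi$ of a string satisfies

$$\mathbb E\varphi(Y)\le2\,\mathbb E\varphi(Z)+\eta_l,\qquad \mathbb E\varphi(Y^a)\le\pi^{-1}\mathbb E\varphi(Y).\tag{2}$$

The second inequality uses $\Pi'\ge\pi$.

The same computation and Pinsker's inequality put the laws of $Y^*$ and $Z$ within total variation $C\varepsilon^2$. Take $\varphi(y)=-\log P(y_t|y_{\setminus t})\in[0,c_0]$. Since $Z_t-Z_{\setminus t}-Y_{\setminus t}$ is a Markov chain,

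$$\mathbb ED\big(P(\cdot|Z_{\setminus t})\,\|\,P(\cdot|Y_{\setminus t})\big)=\mathbb E\varphi(Y^*)-\mathbb E\varphi(Z)\le C\varepsilon^2 .$$

Define

$$h(a)=\log\frac{P(a|Y_{\setminus t})}{P(Z_t|Y_{\setminus t})},\qquad h_0(a)=\log\frac{P(a|Z_{\setminus t})}{P(Z_t|Z_{\setminus t})}.$$

Both are bounded by $c_0$ in absolute value. Pinsker's inequality and Lemma II.3(a) give

$$\mathbb E|h(a)-h_0(a)|\le C\varepsilon.\tag{3}$$

**Step 2: The factor due to $P$.** Let $\Phi_s=\log P(Y^s)-\mathbb E_\xi\log P(Y^s)$. Revealing the marks one at a time gives a Doob martingale. Its increments are bounded by $c_0$, and their conditional variances by $q\delta c_0^2$. Thus $\mathbb E_\xi(\beta\Phi_s)^2\le C\beta^2l\delta=C\varepsilon^2$.

Freedman's inequality [13] states that a martingale with increments bounded by $c_0$ and total conditional variance at most $v$ deviates by $x$ with probability at most $2\exp(-x^2/(2v+2c_0x))$. Therefore

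$$\Pr(|\beta\Phi_s|>1)\le2e^{-c/(\varepsilon^2+\beta)}=\eta_l .$$

This probability remains negligible after one mark is fixed, because $\delta\ge1/l$.

Let $A_s$ be $e^{\beta\Phi_s}$ clipped to $[1/e,e]$. Changing one mark changes $A_s$ by at most $C\beta$, and so

$$\mathbb E_\xi(A_s^a-1)^2\le C\varepsilon^2\qquad\text{for all }a\in\mathcal A_Z\cup\{*\}.\tag{4}$$

**Step 3: The factor due to $Q/P$.** For $s\ge\tau$ let

$$\varrho_s(y)=\frac{Q(y_{\tau+1}^s|y^\tau)}{P(y_{\tau+1}^s|y^\tau)},\qquad K_s=\min\{2,\varrho_s(Y)^\beta\},$$

so that $K_\tau=1$. Since $\mathbb E\varrho_s(Z)=1$, Markov's inequality and (2) show that the clipping at 2 occurs with negligible probability.

Let $s<s'$ and $x=\varrho_{s'}(Z)/\varrho_s(Z)$. Since $2\beta\le1$, we have $\mathbb Ex^{2\beta}\le1$. Also $x^\beta\ge1+\beta\log x$. Hence

$$\mathbb E(x^\beta-1)^2\le2(1-\mathbb Ex^\beta)\le2\beta\sum_{s<u\le s'}d_u .$$

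For positive $w,w'$ we have $|\min\{2,ww'\}-\min\{2,w\}|\le2|w'-1|$. Together with (2), this yields

$$\mathbb E(K_{s'}-K_s)^2\le16\beta\sum_{s<u\le s'}d_u+\eta_l.\tag{5}$$

Taking $s=\tau$, using (2) again and averaging over $t$, we obtain

$$\operatorname{avg}\mathbb E(K_{t+l}^a-1)^2\le C\beta l\rho+\eta_l\le C\gamma^2\qquad\text{for all }a\in\mathcal A_Z\cup\{*\}.\tag{6}$$

**Step 4: Mismatch affects few positions.** Fix $a\in\mathcal A_Z$. For $t$ in the block, let $B_t$ be $A_{t+l}$ with $\xi_t$ set to $*$, and let

$$\psi_t=B_t\Big(\frac{\mathbf 1\{\xi_t=a\}}{\delta}-\frac{\mathbf 1\{\xi_t=*\}}{1-q\delta}\Big).$$

Then $\mathbb E_\xi\psi_t=0$ and $\mathbb E_\xi\psi_t^2\le C/\delta$. Define

$$J_t(a)=\mathbb E_\xi[K_{t+l}\psi_t]=\mathbb E_\xi\big[B_t(K^a_{t+l}-K^*_{t+l})\big].$$

For $t\ne u$, condition on all marks other than $\xi_t$ and $\xi_u$. Then $B_t$ depends only on $\xi_u$, and $B_u$ only on $\xi_t$. Therefore

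$$\mathbb E_\xi\psi_t\psi_u=\mathbb E_\xi\Big[\big(B_t|_{\xi_u=a}-B_t|_{\xi_u=*}\big)\big(B_u|_{\xi_t=a}-B_u|_{\xi_t=*}\big)\Big],$$

which is at most $C\beta^2$ in absolute value.

The Gram matrix of the $\psi_t$ thus has absolute row sums at most $C/\delta+Cl\beta^2\le C/\delta$. This bounds its operator norm, so every function $\varphi$ of the marks satisfies

$$\sum_t(\mathbb E_\xi\varphi\psi_t)^2\le\frac C\delta\,\mathbb E_\xi\varphi^2.\tag{7}$$

Consider the dyadic intervals $\mathcal I=(\tau+i2^j,\tau+(i+1)2^j]$ contained in the window, and let $K_{\mathcal I}$ be the increment of $K$ over $\mathcal I$. There are at most $4l$ such intervals, and each time belongs to at most $CL$ of them. Each interval $(\tau,t+l]$ is a disjoint union of at most $CL$ of them. By Cauchy–Schwarz and (7),

$$\sum_tJ_t(a)^2\le CL\sum_{\mathcal I}\sum_t(\mathbb E_\xi K_{\mathcal I}\psi_t)^2\le\frac{CL}\delta\sum_{\mathcal I}\mathbb E_\xi K_{\mathcal I}^2 .$$

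Take expectations, apply (5), and sum over the blocks. Since $1/(\beta\delta)=l^{3/4}/\varepsilon^2$,

$$\operatorname{avg}\mathbb E\big(J_t(a)/\beta\big)^2\le\frac{CL^2\rho}{\beta\delta}+\eta_l\le C\gamma^2.\tag{8}$$

**Step 5: The mean weight.** Drop the subscript $t+l$ and put $G(a)=\mathbb E_\xi[A^aK^a]$. For $a\in\mathcal A_Z$,

$$G(a)-G(*)=\mathbb E_\xi[(A^a-A^*)K^a]+J_t(a).$$

Unless $A^a$ or $A^*$ is clipped, $A^a-A^*=A^*(e^{\beta h(a)}-1)$. In that case

$$\big|(A^a-A^*)K^a-\beta h_0(a)\big|\le C\beta\big(\beta+|h(a)-h_0(a)|+|A^*-1|+|K^a-1|\big).$$

The left side is always bounded, so clipping contributes a negligible amount. By (3), (4), (6) and (8),

$$\operatorname{avg}\mathbb E\Big|\frac{G(a)-G(*)}\beta-h_0(a)\Big|\le C\gamma,\qquad \operatorname{avg}\mathbb E|G(*)-1|\le C\gamma.\tag{9}$$

**Step 6: Sampling error.** Let $\mathcal G_t$ be the following event: no copy is clipped at time $t+l$, and each $a\in\mathcal A_Z$ is the mark at $t$ in at least $M\delta/2$ copies. Since $M\le2l^{3/2}$ and $M\delta\ge\sqrt l$, its complement has negligible probability.

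Let $\tilde G(a)$ be the average of $AK$ over the copies with mark $a$ at $t$. On $\mathcal G_t$, the weight $Q(Y^{t+l})^\beta$ equals $AK$ times a factor common to all copies. Hence $\hat P_t(a)\propto\tilde G(a)^{1/\beta}$.

Given $Z$ and all the marks at $t$, the averaged terms are i.i.d. with mean $G(a)$ and variance at most $\mathbb E_\xi(A^aK^a-1)^2$. Since $M\delta\ge\beta^{-2}$, (4) and (6) give

$$\operatorname{avg}\mathbb E\big[(\tilde G(a)-G(a))^2\mathbf 1_{\mathcal G_t}\big]\le C\beta^2\gamma^2.\tag{10}$$

Write $\tilde G(a)=G(*)+\beta(h_0(a)+e(a))$, and let $E_t=|G(*)-1|+\sum_a|e(a)|$. By (9) and (10), $\operatorname{avg}\mathbb E[E_t\mathbf 1_{\mathcal G_t}]\le C\gamma$.

If $E_t\le1/2$, then

$$\beta^{-1}\log\big(\tilde G(a)/G(*)\big)=h_0(a)+O(E_t+\beta).$$

Since $P(a|Z_{\setminus t})\propto e^{h_0(a)}$, it follows that $\|\hat P_t-P(\cdot|Z_{\setminus t})\|_1\le C(E_t+\beta)$ on $\mathcal G_t$. The same bound is trivial when $E_t>1/2$. This proves (1). ∎

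## Appendix B: Proof of Theorem III.3

For a uniform input $X$, let $\nu$ be the law of the output, and put

$$\iota(x,z)=\log\frac{\Pi(x,z)}{\nu(z)},\qquad I=\mathbb E\,\iota(X,Z)>0 .$$

We have $|\iota|\le c_0$. No two columns of $\Pi$ are proportional, so there is $c_1>0$ such that

$$\mathbb E[\iota(X,z')-\iota(X,z)\mid Z=z]=-D(P_{X|z}\|P_{X|z'})\le-c_1\qquad(z'\ne z).\tag{11}$$

Set

$$b=2\lceil\sqrt l\,L\rceil,\quad g=\lceil l/L\rceil,\quad m=l-g-b,\quad N=\lceil e^{(m+b/2)I}\rceil,\quad H=\log N+2L .$$

In particular $m=l-o(l)$.

### A. Masking a Log-Likelihood

In this subsection $U$ is uniform on $\mathcal A_X^m$, $Z$ is its channel output, and $F(y)=\sum_{t\le m}\iota(U_t,y_t)$.

**Lemma B.1.** Let $k\ge1$ be an integer with $k^5\log(lS)\le\sqrt l/L^4$. There is a random function $V$ on $\mathcal A_Z^m$, built from $U$ and independent randomness, with the following properties.

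(a) Everywhere, $F-R\le V\le F$, for a number $R\le Ck^{5/2}L^{5/2}l^{1/4}\sqrt{\log(lS)}$. In particular $R=o(b)$.

(b) Let $W(y)=V(y)$ if $V(y)\ge H-bc_0$, and $W(y)=\bot$ otherwise. Suppose an algorithm receives $Z$ and an independent seed, makes at most $lS$ queries to $W$ in $k$ rounds, and outputs $\hat x^m$. Then, with probability $1-o(1)$,

$$\sum_{t\le m}\Lambda(U_t,\hat x_t)\ge l\Lambda_0-o(l).$$

The error terms are uniform in $k$, $S$ and the algorithm.

*Proof.* **Construction.** Let $d_*=C_2b$, where $C_2$ is a large constant depending on $\Pi$. Put

$$\kappa=\log(lS)+(q^2+2)\log(l+1),\quad \sigma=\sqrt k\,L,\quad \Omega=2\sigma\sqrt{d_*\kappa},\quad \lambda=kL\Omega .$$

For $j\le k$, draw a table $w_j(t,z)$ of i.i.d. $\mathcal N(0,\sigma^2)$ variables and a phase $\phi_j$ uniform on $[0,\lambda)$, all independently. Define

$$T_j(t,z)=\iota(U_t,z)+w_j(t,z),\qquad F_j(y)=\sum_{t\le m}T_j(t,y_t).$$

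Start from $V_{k+1}=F$. For $j=k,\dots,1$, let $V_j(y)$ be the largest point of the lattice $F_j(y)+\phi_j+\lambda\mathbb Z$ that does not exceed $V_{j+1}(y)$. Take $V=V_1$. Each rounding loses less than $\lambda$, so (a) holds with $R=k\lambda$.

**Behavior near $Z$.** Let $\theta_j=V_{j+1}(Z)-V_j(Z)$. Given $U$, $Z$, the tables and $\phi_{j+1},\dots,\phi_k$, this variable is uniform on $[0,\lambda)$. Hence the $\theta_j$ are i.i.d. and independent of $(U,Z,w)$.

Put $f=F(Z)$. For $j\le k$ define

$$\tilde V_j(y)=f-\sum_{i\ge j}\theta_i+F_j(y)-F_j(Z),\qquad \omega_j(y)=\sum_t\big[w_j(t,y_t)-w_j(t,Z_t)\big].$$

Also put $\tilde V_{k+1}=F$ and $\omega_{k+1}=0$. The $j$th lattice at $y$ is $\tilde V_j(y)+\lambda\mathbb Z$, and

$$\tilde V_{j+1}(y)-\tilde V_j(y)=\theta_j+\omega_{j+1}(y)-\omega_j(y).$$

With probability at least $1-4/L$, every $\theta_j$ lies in $(2\Omega,\lambda-2\Omega)$. On that event, downward induction gives

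$$|\omega_i(y)|\le\Omega\ \text{ for all } i\ge j\quad\Longrightarrow\quad V_j(y)=\tilde V_j(y).\tag{12}$$

**A simulated oracle.** Let $d_H$ denote Hamming distance. In round $j$, answer a query $y$ as follows.

- If $d_H(y,Z)>d_*$, return $\bot$.
- Otherwise start from $\tilde V_j(y)$, and round down successively to the lattices $\tilde V_i(y)+\lambda\mathbb Z$ for $i=j-1,\dots,1$. Then apply the threshold that defines $W$.

The number $F(Z)$ is determined by the joint type of $(U,Z)$, so it has at most $(l+1)^{q^2}$ possible values. Run the simulation once for each of them, treating $f$ as a constant and enforcing the algorithm's budget.

For fixed $f$, the queries of round $j$ are functions of

$$\mathcal F_{j-1}=(Z,\theta,\text{seed},T_1,\dots,T_{j-1}),$$

and the output is a function of $\mathcal F_k$.

**The tables reveal little.** Given $\mathcal F_j$, the $U_t$ are independent. The posterior of $U_t$ is proportional to $P_{X|Z_t}(x)e^{\zeta_{t,j}(x)}$, where

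$$\zeta_{t,j}(x)=\sigma^{-2}\sum_{i\le j}\sum_z\Big[T_i(t,z)\iota(x,z)-\tfrac12\iota(x,z)^2\Big].$$

Each $\zeta_{t,j}(x)$ is a centered Gaussian of standard deviation at most $C/L$, plus a term of size at most $C/L^2$. There are at most $ql^2$ of them.

Let $\mathcal H_j$ be the event that $|\zeta_{t,j}(x)|\le CL^{-1/2}$ for all $t$ and $x$. It is determined by $\mathcal F_j$. For a suitable $C$, all the $\mathcal H_j$ hold with probability $1-o(1)$. On $\mathcal H_j$, each posterior is within $O(L^{-1/2})$ of $P_{X|Z_t}$ in $\ell_1$.

**The simulation is faithful.** Fix $f$ and a simulated query $y$ in round $j$, and let $d=d_H(y,Z)$.

Suppose $d>d_*$. On $\mathcal H_{j-1}$, the difference $F(y)-F(Z)$ is conditionally a sum of $d$ independent bounded terms. By (11), each has mean at most $-c_1/2$. If $C_2$ is large, Hoeffding's inequality gives

$$F(y)<F(Z)-bc_0,\tag{13}$$

except with conditional probability $e^{-b}\le e^{-\kappa}$.

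Suppose $d\le d_*$. For $i\ge j$, the table $w_i$ is independent of $\mathcal F_{j-1}$. Thus $\omega_i(y)$ is conditionally $\mathcal N(0,2\sigma^2d)$, and $|\omega_i(y)|\le\Omega$ except with probability $2e^{-\kappa}$.

Summed over all values of $f$, all queries and all levels, these failure probabilities are at most

$$(l+1)^{q^2}\,lS\,(2k+1)\,e^{-\kappa}=o(1).$$

Hoeffding's inequality also gives $F(Z)\le H$ with probability $1-o(1)$.

Suppose all these events hold, and consider the simulation with $f=F(Z)$. For distant queries, (13) and $V\le F$ show that the true answer is $\bot$. For nearby queries, (12) shows that the simulated answer is the true one. By induction over the rounds, this simulation coincides with the real run.

**The loss.** Let $\Lambda_0(z)=\min_{\hat x}\mathbb E[\Lambda(X,\hat x)|Z=z]$. Fix $f$ and condition on $\mathcal F_k$. On $\mathcal H_k$, the loss of the simulated output is a sum of independent bounded terms, with mean at least $\sum_t\Lambda_0(Z_t)-o(l)$.

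By Hoeffding's inequality, it falls more than $\Lambda_{\max}l^{2/3}$ below its mean with probability at most $e^{-2l^{1/3}}$. This survives the union bound over $f$. Finally, $\sum_t\Lambda_0(Z_t)\ge l\Lambda_0-o(l)$ with probability $1-o(1)$. ∎

### B. The Source and the SPA

Take $k=\lfloor3rL\rfloor$. For large $l$ the hypothesis of Lemma B.1 holds, and

$$R\le Cr^{5/2}L^5l^{1/4}\sqrt{\log(lS)}.\tag{14}$$

We build the $n/l$ blocks independently. For one block, draw $N$ independent uniform codewords $U^i\in\mathcal A_X^{m+b}$. The first $m$ symbols of a codeword are its *head*, and the last $b$ are its *tail*. For each head, build $F^i$, $V^i$ and $W^i$ as in Lemma B.1, with independent randomness. The codewords and this randomness form the *instance*.

The source chooses an index uniformly. It emits the corresponding head, then $g$ fresh i.i.d. uniform filler symbols, then the tail.

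The SPA restarts in every block, and predicts $\nu$ on the head and the filler. After a head $y$, a filler and a tail prefix $z^s$, with $0\le s\le b$, it gives codeword $j$ the score

$$V^j(y)+\sum_{u\le s}\iota(U^j_{m+u},z_u).$$

It continues to predict $\nu$ until some score is at least $H$. It then locks on to the smallest such $j$, and predicts $\Pi(U^j_{m+u},\cdot)$ at each remaining tail position $u$.

After time $n$, the source is i.i.d. uniform and the SPA predicts $\nu$. This adds no redundancy.

### C. Redundancy and Bayes Loss

Probabilities here include the randomness of the instance. Fix a block and condition on the true index $i$. Let $\Gamma_j(s)$ be the score of codeword $j$ on the observed data, with $F^j$ in place of $V^j$. Consider the four events

$$\Gamma_i(0)<H,\qquad \Gamma_i(b)\ge H+R,\qquad \max_{j\ne i,\;s\le b}\Gamma_j(s)<H,\qquad \sum_{j\ne i}e^{\Gamma_j(b)}\le e^H .$$

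The first two fail with probability at most $e^{-cL^2}$, by Hoeffding's inequality and $R=o(b)$. For $j\ne i$, the process $e^{\Gamma_j(s)}$ is a nonnegative martingale of mean one. The maximal inequality and Markov's inequality show that each of the last two events fails with probability at most $Ne^{-H}=l^{-2}$.

Suppose all four hold. The SPA then locks on to $i$ at a time $s_*\in[1,b]$, and $\Gamma_i(s_*)\le H+c_0+R$. On the observed block,

$$\log\frac P{\nu^{\otimes l}}=\log\frac1N\sum_je^{\Gamma_j(b)}\le\Gamma_i(b)+\log2-\log N,\qquad \log\frac Q{\nu^{\otimes l}}=\Gamma_i(b)-\Gamma_i(s_*).$$

Hence $\log(P/Q)\le R+2L+C$. In all cases $\log(P/Q)\le lc_0$. Averaging over the instance gives

$$\mathbb E\rho\le(R+3L)/l.\tag{15}$$

On the same events, maximum-likelihood decoding recovers $i$. For every $t$ in the block, $Z^{t+l}$ contains the whole block. A filter that knows the source can therefore decode and give the best response to each codeword symbol. By the law of large numbers and $g=o(l)$, its loss on the block is at most $l\Lambda_*+o(l)$ with probability $1-o(1)$.

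Let $\mathcal L_{\rm opt}$ be the expected normalized Bayes loss for a given instance. By Jensen's inequality,

$$\mathbb E(\mathcal L_{\rm opt}-\Lambda_*)_+=o(1).\tag{16}$$

### D. The Loss of a Bounded Filter

Again fix a block and its true index $i$. Put the following into the seed:

- the filter's own randomness;
- everything concerning the other blocks;
- the other codewords and their functions $V^j$;
- the tail of codeword $i$;
- the observations outside the head.

This seed is independent of the true head, its channel output and the randomness in $V^i$.

A call can depend on $V^i$ only if its string ends in this block and contains the entire head and filler. If its head is $y$ and $V^i(y)<H-bc_0$, then codeword $i$ cannot reach the threshold. Every call can therefore be answered from the seed and at most one query to $W^i$.

*Bounded rounds.* Run the computations of the $m$ head estimates in parallel. This uses at most $r\le k$ rounds and $lS$ queries.

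*Real time.* No register enters the block before the input does. From then on, at most $2lr$ steps pass before the last estimate of the block is due. Divide these steps into phases of $g$ steps.

A string grows by at most $g$ symbols in a phase, and the filler has length $g$. So any call that depends on $V^i$ has a head that was already complete in some register when the phase began. At the start of each phase, query $W^i$ on all complete heads then held. This simulates the filter with $\lceil2lr/g\rceil\le k$ rounds and at most $kS\le lS$ queries.

In both cases Lemma B.1 shows that the filter's loss on the block is at least $l\Lambda_0-o(l)$ with probability $1-o(1)$. If $\mathcal L$ is its expected normalized loss for a given instance, then

$$\mathbb E(\Lambda_0-\mathcal L)_+=o(1).\tag{17}$$

Apply Markov's inequality to (15), (16) and (17). With probability at least $1/2-o(1)$, the instance satisfies both $\rho\le2(R+3L)/l$ and $\mathcal L-\mathcal L_{\rm opt}\ge\Lambda_0-\Lambda_*-o(1)$. Fixing one such instance and using (14) proves the theorem. ∎
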